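# COMPACT STRICTLY CONVEX RIEMANNIAN PROGRAMS ARE EUCLIDEAN AFTER ADDING SQUARES

Claude

*Autonomous unpublished manuscript*

**Introduction.** A suitable Riemannian metric can make a nonconvex program convex, and Udrişte [15] studied the logarithmic barrier method for such programs. Two questions lie behind that work. Which programs can be made convex? Does curvature provide any that a change of coordinates does not?

We answer both questions up to the addition of squares of new variables. We treat $C^\infty$ programs with a compact connected feasible region and any finite number of constraints, and we require positive definite Hessians. Replace each function $f_\alpha(x)$ of the program by $f_\alpha(x)+Q_\alpha(y)$, where $Q_\alpha$ is a positive definite quadratic form. This changes neither the solutions nor the central path. We prove that *some program obtained in this way is strictly convex for a Riemannian metric if and only if some such program is strictly convex in the ordinary sense, in suitable coordinates*. Both properties are equivalent to an explicit pointwise condition on the first and second derivatives of the data.

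§**1** states this theorem, together with a global version for coercive functions.

§**2** extends the functions to convex functions along a polynomial embedding.

§**3** constructs the quadratic forms and the coordinates.

§**4** reduces the condition to the usual Lagrangians when there are at most two constraints, and applies the theorem to the barrier method.

§**5** shows where the curvature goes. On every nonflat manifold there are programs for which the new variables are necessary and the forms $Q_\alpha$ must differ. On nonflat locally symmetric spaces the number of new variables is unbounded.

For one coercive function, the theorem follows from Morse theory without new variables [12]. Boumal, Criscitiello and Rebjock [2] recently convexified single Polyak–Łojasiewicz functions on contractible manifolds. Convexifying metrics and connections are studied in [6], [13], [14], [16]. For several functions, the closest work is the theory of invexity. Inequality (1) below is a strong form of Hanson's condition [8], its local second order form is due to Craven [3], and its derivation from a theorem of the alternative follows [4]. We borrow the monomial embedding from moment relaxations [11], and the extension and smoothing of convex functions from Ghomi [7]. Convex liftings of particular control problems appear in [17].

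**1. Matrix multipliers and the main theorem.** All manifolds and maps are $C^\infty$ unless stated otherwise. A function is *coercive* if its sublevel sets are compact. It is *strictly convex* for a symmetric linear connection if

$$\operatorname{Hess} f=(\partial_{ij}f-\Gamma_{ij}^k\partial_kf)$$

is positive definite. For a metric we use the Riemannian connection. On a Euclidean space we use the flat connection unless another is named.

On an $n$-dimensional manifold $M$, consider the program

$$\min f_0(x)\quad\text{subject to}\quad f_\alpha(x)\le0,\quad \alpha=1,\dots,m,\tag{P}$$

where $m\ge1$. Denote its feasible region by $F$. Unless restricted, $\alpha$ runs from $0$ to $m$.

A *stabilization* of (P) is a program on $M\times R^N$ with the functions

$$\hat f_\alpha(x,y)=f_\alpha(x)+Q_\alpha(y),$$

where $Q_0,\dots,Q_m$ are positive definite quadratic forms with constant coefficients. Its feasible region $\hat F$ projects onto $F$, and its solutions are the points $(x_*,0)$ with $x_*$ a solution of (P). We call the stabilization *Euclidean* if there is a diffeomorphism $\Phi$, from an open convex subset of $R^{n+N}$ onto a neighborhood of $\hat F$, such that all $\hat f_\alpha\circ\Phi$ are strictly convex.

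At a point $x$, in any chart, consider the following condition.

**(C)** *If $Z_0,\dots,Z_m$ are positive semidefinite symmetric $n\times n$ matrices, not all zero, and $\sum_\alpha\partial_kf_\alpha(x)Z_\alpha=0$ for $k=1,\dots,n$, then*

$$\sum_\alpha\operatorname{tr}\big(Z_\alpha\,\partial^2f_\alpha(x)\big)>0 .$$

**1.1. Lemma.** *Condition* (C) *holds at every point of a set if and only if, on a neighborhood of that set, all $f_\alpha$ are strictly convex for one symmetric linear connection.*

**Proof.** Fix $x$. As the symmetric matrices $\Gamma^1,\dots,\Gamma^n$ vary, the tuples $(\partial^2f_\alpha-\sum_k\partial_kf_\alpha\Gamma^k)_\alpha$ fill an affine subspace. It misses the open cone of positive definite tuples exactly when some nonzero linear functional is nonnegative on the cone and nonpositive on the subspace. Such functionals are precisely the tuples $(Z_\alpha)$ that violate (C).

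Coefficients $\Gamma^k$ that work at $x$ also work near $x$. The Hessians are affine in the connection, so the local connections can be joined by a partition of unity.

**1.2. Theorem.** *Suppose that $F$ is nonempty, compact and connected. The following are equivalent.*

*1) Condition* (C) *holds at every point of $F$.*

*2) All $f_\alpha$ are strictly convex near $F$ for one symmetric linear connection.*

*3) For some stabilization, all $\hat f_\alpha$ are strictly convex near $\hat F$ for one Riemannian metric.*

*4) Some stabilization, with diagonal forms $Q_\alpha$, is Euclidean.*

In particular, 4) holds whenever the $f_\alpha$ are strictly convex near $F$ for a Riemannian metric, whatever its curvature. We deduce the theorem from a global statement, in which one chart serves for all right-hand sides of the constraints.

**1.3. Theorem.** *Let $f_0,\dots,f_m$ be coercive functions on a connected manifold $M$, satisfying* (C) *everywhere. Then there are diagonal positive definite forms $Q_\alpha$ on some $R^N$, a bounded open convex set $\Omega\subset R^{n+N}$, and a diffeomorphism $\Phi:\Omega\to M\times R^N$ such that all $\hat f_\alpha\circ\Phi$ are strictly convex.*

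**Proof of Theorem 1.2 from Theorem 1.3.** Lemma 1.1 gives 1) ⇔ 2), and 4) ⇒ 3) is immediate. Under 3), the functions $\hat f_\alpha$ satisfy (C) at $(x,0)$ for $x\in F$. Their $y$-derivatives vanish there, so the multipliers $Z_\alpha\oplus0$ give 1).

Assume 2). Take a compact neighborhood $U$ of $F$ on which the Hessians are positive definite. Choose $\epsilon>0$ with $\max_{\beta\ge1}f_\beta>\epsilon$ on $\partial U$. Let $M'$ be the component containing $F$ of

$$\{x\in\operatorname{int}U:\ f_\beta(x)<\epsilon\text{ for all }\beta\ge1\}.$$

Let $\chi:(-\infty,\epsilon)\to[0,\infty)$ be convex, zero on $(-\infty,\epsilon/2]$, and tend to infinity at $\epsilon$. The functions

$$f_\alpha^*=f_\alpha+\sum_{\beta\ge1}\chi(f_\beta)$$

are coercive on $M'$ and strictly convex for the given connection. Apply Theorem 1.3 to them. Restrict $\Phi$ to the open convex set where $\hat f^*_\beta\circ\Phi<\epsilon/2$ for all $\beta\ge1$. The image of this set contains $\hat F$, and $f_\alpha^*=f_\alpha$ on it. This proves 4).

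Until the end of §3 we assume the hypotheses of Theorem 1.3 and fix a connection given by Lemma 1.1. Let $\Delta$ be the standard simplex in $R^{m+1}$, and write $\lambda\cdot f=\sum\lambda_\alpha f_\alpha$. We shall use Gordan's alternative: finitely many covectors are all positive on some vector, unless a convex combination of them is zero.

**1.4. Lemma.** *a) $M$ is diffeomorphic to $R^n$.*

*b) For $\lambda\in\Delta$, the function $\lambda\cdot f$ has a single critical point $x_\lambda$, its strict global minimum. These points lie in a compact set.*

*c) Let $b\in R^{m+1}$ satisfy $\lambda\cdot b>\lambda\cdot f(x_\lambda)$ for all $\lambda\in\Delta$. Then $M_b=\{x:f_\alpha(x)<b_\alpha\text{ for all }\alpha\}$ is nonempty. The barrier $\phi_b=-\sum\ln(b_\alpha-f_\alpha)$ has a single critical point $\xi(b)$ in $M_b$, which depends smoothly on $b$.*

**Proof.** Consider a coercive function on a connected manifold, all of whose critical points are nondegenerate minima. Their basins under a negative gradient flow are open, disjoint, and cover the manifold. Hence there is exactly one critical point. By the Morse lemma and the gradient flow [12], the manifold is a disc with an infinite collar, so it is diffeomorphic to $R^n$.

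This applies to each $\lambda\cdot f$. Also $\min_\alpha f_\alpha(x_\lambda)\le\max_\alpha f_\alpha(x_0)$ for any fixed $x_0$. This proves a) and b).

Let $x$ be a local minimum of $\psi=\max_\alpha(f_\alpha-b_\alpha)$. By Gordan's alternative, $x=x_\lambda$ for some $\lambda$ supported on the indices attaining the maximum at $x$. For $x'\ne x$,

$$\psi(x')\ge\lambda\cdot(f(x')-b)>\lambda\cdot(f(x)-b)=\psi(x).$$

Thus the coercive function $\psi$ has exactly one local minimum, and its value there is negative. Every component of $M_b=\{\psi<0\}$ contains a local minimum, so $M_b$ is nonempty and connected. On $M_b$ the function $\phi_b$ is coercive and strictly convex for the connection. The first paragraph and the implicit function theorem give c).

**2. Convex extension along a polynomial embedding.** Identify $M$ with $R^n$, and fix a closed ball $K$ of positive radius containing all the points $x_\lambda$.

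**2.1. Lemma.** *There are $c>0$ and a symmetric bilinear map $B(x,x'):R^n\times R^n\to R^n$, polynomial in $(x,x')$, such that, with $h=x'-x$ and $\eta(x,x')=h+B(x,x')(h,h)$,*

$$f_\alpha(x')-f_\alpha(x)-df_\alpha(x)\,\eta(x,x')\ge c|h|^2\tag{1}$$

*for all $x,x'\in K$ and all $\alpha$.*

**Proof.** We first show that each pair $(x,x')$ has a neighborhood on which (1) holds with a constant $B$ and some $c>0$.

If $x'=x$, take $B=\frac12\Gamma(x)$ and use Taylor's formula.

If $x'\ne x$, the affine subspace $f(x')-f(x)-df(x)R^n$ meets the open positive orthant. Otherwise, separation would give $\lambda\in\Delta$ with $\lambda\cdot df(x)=0$ and $\lambda\cdot f(x')\le\lambda\cdot f(x)$, contrary to Lemma 1.4. So some vector $\eta$ makes all the left sides of (1) positive. Choose $B$ with $B(h,h)=\eta-h$.

The left side of (1) is affine in $B$. A finite partition of unity therefore gives a continuous $B$ that works on $K\times K$. A sufficiently close polynomial approximation works with $c/2$.

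Let $d\ge2$ bound the degree of $\eta$, and let $v:R^n\to R^p$ list the monomials of degrees $2,\dots,d$. Since $\eta=h+O(|h|^2)$, there is a polynomial matrix $A(x)$ such that

$$\eta(x,x')=h+A(x)\big(v(x')-v(x)-dv(x)h\big).$$

Put $q=n+p$. For $z=(u,w)\in R^n\times R^p=R^q$ define

$$\iota(x)=(x,v(x)),\qquad s(z)=w-v(u),\qquad \pi_0(z)=u+A(u)s(z),$$

and let $S=\iota(K)$. Then

$$\pi_0\circ\iota=\mathrm{id},\qquad d\pi_0(\iota(x))\big(\iota(x')-\iota(x)\big)=\eta(x,x').\tag{2}$$

The map $(\pi_0,s)$ is injective on the compact set $S$ and has invertible differential there. Hence it is an embedding near $S$.

Fix a function $\theta$ on $R^n$ whose zero set is $K$. All its derivatives vanish on $K$. For $C>0$, the function

$$\rho=C|s|^2+(\theta\circ\pi_0)^2$$

vanishes exactly on $S$.

**2.2. Lemma.** *For large $C$ there are strictly convex coercive functions $E_\alpha$ on $R^q$ such that $E_\alpha=f_\alpha\circ\pi_0+\rho$ near $S$.*

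**Proof.** Fix $\alpha$ and put $\ell=f_\alpha\circ\pi_0+\rho$. By (1) and (2), the remainder

$$\mathcal R(z,z')=\ell(z')-\ell(z)-d\ell(z)(z'-z)$$

satisfies $\mathcal R(\iota(x),\iota(x'))\ge c|x'-x|^2$ on $K\times K$. Letting $x'\to x$ shows that $\partial^2\ell$ is positive definite on the tangent spaces of $S$, first over the interior of $K$ and then by continuity over $K$.

These tangent spaces are the kernels of $ds$, and $\partial^2\rho=2C|ds|^2$ on $S$. So for large $C$ the whole Hessian $\partial^2\ell$ is positive definite on $S$.

It follows that, for some $c'>0$ and some compact neighborhood $T$ of $S$,

$$\mathcal R(z,z')\ge c'|z'-z|^2\qquad(z,z'\in T).$$

For nearby pairs this follows from the Hessian. For the other pairs it follows by continuity from positivity on $S\times S$ off the diagonal. The continuous function

$$\bar\ell(z')=\max_{z\in T}\big\{\ell(z)+d\ell(z)(z'-z)+c'|z'-z|^2\big\}$$

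therefore equals $\ell$ on $T$, and $\bar\ell-c'|\cdot|^2$ is convex.

The mollifications $\ell_\delta$ of $\bar\ell$ have Hessian at least $2c'I$. They converge to $\ell$ in $C^2$ on compact subsets of $\operatorname{int}T$. Take a cutoff $\zeta$ supported in $\operatorname{int}T$ and equal to $1$ near $S$. For small $\delta$, the function $E_\alpha=\ell_\delta+\zeta(\ell-\ell_\delta)$ has Hessian at least $c'I$ everywhere.

**2.3. Lemma.** *There is a map $\pi:R^q\to R^n$, equal to $\pi_0$ near $S$, such that all the functions $\rho_\alpha=E_\alpha-f_\alpha\circ\pi$ are positive outside $S$.*

**Proof.** For $\lambda\in\Delta$, the strictly convex function $\lambda\cdot E$ has a critical point at $\iota(x_\lambda)\in S$, with value $\lambda\cdot f(x_\lambda)$. So Lemma 1.4 c) applies to $b=E(z)$ whenever $z\notin S$. It gives a smooth map

$$\pi_1(z)=\xi(E(z))\in M_{E(z)}\qquad(z\notin S).$$

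By Lemma 2.2, we also have $\pi_0(z)\in M_{E(z)}$ on $O\setminus S$, for some open neighborhood $O$ of $S$. It remains to join $\pi_0$ to $\pi_1$.

Choose $\tau:R^q\to[0,1]$ equal to $0$ near $S$ and to $1$ outside a compact subset of $O$. Let $T\subset O\setminus S$ be a compact neighborhood of the closure of $\{0<\tau<1\}$. For $z\in T$, follow the negative gradient flow of $\phi_{E(z)}$ from $\pi_0(z)$. It stays in $M_{E(z)}$ and converges to $\pi_1(z)$.

By Dini's theorem, the values of the barrier converge uniformly in $z\in T$. By compactness and uniqueness of the minimum, so do the points. After a fixed large time, the straight segment to $\pi_1(z)$ therefore lies in $M_{E(z)}$.

Reparametrizing the two pieces gives a smooth homotopy $H(z,t)\in M_{E(z)}$, $0\le t\le1$, from $\pi_0$ to $\pi_1$. Put $\pi(z)=H(z,\tau(z))$ on $T$. Elsewhere use $\pi_0$ where $\tau=0$ and $\pi_1$ where $\tau=1$.

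**3. Construction of the coordinates.** Fix $R_0>\max_S\sum E_\alpha$. Let $K_1\subset R^q$ be a closed ball whose interior contains $\{\sum E_\alpha\le R_0\}$. We first write the differences $\rho_\alpha$ as values of quadratic forms.

**3.1. Lemma.** *There are diagonal positive definite forms $Q_\alpha$ and an embedding $j=(\pi,y):K_1\to R^n\times R^N$ such that $\hat f_\alpha\circ j=E_\alpha$, and $j(\iota(x))=(x,0)$ for $x\in K$.*

**Proof.** Let $O$ be an open neighborhood of $S$ on which $\pi=\pi_0$, all $\rho_\alpha$ equal $\rho$, and $(\pi_0,s)$ is an embedding. Choose $\chi,\psi\ge0$ with $\chi^2+\psi^2=1$, where $\chi$ has compact support in $O$ and equals $1$ near $S$.

For small $\epsilon>0$, the linear system

$$t_\alpha+\epsilon\sum_\beta t_\beta=\rho_\alpha(z)-\epsilon(1+|z|^2)$$

has positive smooth solutions $t_\alpha(z)$ near the compact set $K_1\cap\operatorname{supp}\psi$. For

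$$y=(y_1,y_2,y_3,y_4)\in R^p\times R\times R^{q+1}\times R^{m+1}$$

put

$$Q_\alpha(y)=C|y_1|^2+y_2^2+\epsilon|y_3|^2+\epsilon|y_4|^2+y_{4,\alpha}^2,$$

$$y(z)=\Big(\chi s,\ \ \chi\,(\theta\circ\pi_0),\ \ \psi\cdot(1,z),\ \ \psi\cdot(\sqrt{t_0},\dots,\sqrt{t_m})\Big).$$

Then $Q_\alpha(y(z))=\chi^2\rho+\psi^2\rho_\alpha=\rho_\alpha$, which gives both identities.

Where $\psi>0$, the point $z$ is recovered smoothly from $y_3$. Where $\psi=0$, we have $\chi=1$ and $d\chi=0$, so $(\pi,y_1)$ agrees to first order with the embedding $(\pi_0,s)$. The first entry of $y_3$ distinguishes the two cases. Thus $j$ is an injective immersion of a compact ball.

Next we thicken $j$ to full dimension. Put $D=n+N$. The Euclidean normal bundle of $j$ is trivial, since $K_1$ is a ball. Let the columns of $U(z)$ form an orthonormal frame of it, and define

$$J(z,\nu)=j(z)+U(z)\nu+L|\nu|^2\,(0,y(z)),\qquad \nu\in R^{D-q}.$$

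**3.2. Lemma.** *For large $L$ and then small $\delta$, the map $J$ is an embedding of $K_1\times\{|\nu|\le\delta\}$, and all $\hat f_\alpha\circ J$ are strictly convex there. Their $\nu$-derivatives vanish on $S\times\{0\}$.*

**Proof.** Near $S$, the map $j$ parametrizes an open part of the submanifold

$$\{y_2=\theta(x),\ y_3=0,\ y_4=0\}.$$

All derivatives of $\theta$ vanish on $K$. So at a point of $S$ the tangent space is the $(x,y_1)$-space, and the normal space is the $(y_2,y_3,y_4)$-space. Moreover, the $x$-components of $U$ vanish there together with their first derivatives. At such a point $d\hat f_\alpha$ has only $x$-components, which proves the last assertion.

Consider the Hessian of $\hat f_\alpha\circ J$ at $(z,0)$. Its $zz$, $z\nu$ and $\nu\nu$ blocks are

$$\partial^2E_\alpha,\qquad \partial^2\hat f_\alpha(dj,U)+d\hat f_\alpha(dU),\qquad \partial^2\hat f_\alpha(U,U)+4L\rho_\alpha(z)I .$$

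The first block is positive definite. For $z\in S$, the second is zero and the third is positive definite, because $Q_\alpha$ is diagonal and positive definite. For $z\notin S$ we have $\rho_\alpha(z)>0$, so the Hessian is positive definite for large $L$.

The sets of $z$ at which all the Hessians are positive definite are open, increase with $L$, and cover $K_1$. Hence one value of $L$ works on all of $K_1$. Finally, $J$ is injective and has invertible differential on $K_1\times\{0\}$. Compactness gives $\delta$.

The last step compresses the rest of the space into a thin shell.

**3.3. Lemma.** *Let $e_0,\dots,e_m$ be coercive functions on $R^D$. Let $G$ be strictly convex and coercive on $R^D$, and put $W=\{G\le R_0\}$, where $R_0>\min G$. Let $J$ embed a neighborhood of $W$ in $R^D$, with all $e_\alpha\circ J$ strictly convex. Suppose that at each point outside $J(\operatorname{int}W)$ some vector $Y$ satisfies $de_\alpha(Y)>0$ for all $\alpha$, and that on $J(\partial W)$ it can be chosen to point strictly outward.*

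*Then, for some $R_1>R_0$, the map $J|_W$ extends to a diffeomorphism $\Phi:\{G<R_1\}\to R^D$ with all $e_\alpha\circ\Phi$ strictly convex.*

**Proof.** Put $r=G-R_0$. A partition of unity gives a vector field $Y$ with the stated properties near $R^D\setminus J(\operatorname{int}W)$. Rescale it so that $Y(r\circ J^{-1})=1$ near $J(\partial W)$ and $Y(\sum e_\alpha)=1$ outside a compact set.

Along $Y$, the coercive function $\sum e_\alpha$ grows at a rate between two positive constants. So forward trajectories exist for all time, and backward trajectories reach $J(\partial W)$. The flow from $J(\partial W)$ is therefore a diffeomorphism

$$\Psi:\partial W\times[0,\infty)\to R^D\setminus J(\operatorname{int}W).$$

On a thin shell $\{0\le r\le\epsilon\}$ we have $J(z)=\Psi(P(z),r(z))$, where $P$ is a smooth projection onto $\partial W$. We look for the extension in the form

$$\Phi(z)=\Psi\big(P(z),\tau(r(z))\big).$$

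Put $u(z,t)=e_\alpha(\Psi(P(z),t))$, so that $u_t>0$. Write $t=\tau$, $w=\tau'$ and $\sigma w^2=\tau''$. The Hessian of $e_\alpha\circ\Phi$ is

$$\mathcal H=u_{zz}+w\big(u_{zt}\otimes dr+dr\otimes u_{zt}+u_t\,\partial^2G\big)+w^2(u_{tt}+\sigma u_t)\,dr\otimes dr .$$

Regard $z,t,w,\sigma$ as independent variables. The following choices can be made for all $\alpha$ at once.

(i) For $r=t=\sigma=0$ and $w=1$, the form $\mathcal H$ is the Hessian of $e_\alpha\circ J$. So there is $t_0\in(0,\epsilon)$ such that $\mathcal H>0$ whenever $r,t\le t_0$, $1\le w\le1+t_0$ and $\sigma\ge0$.

(ii) On $\ker dr$, the form $\mathcal H$ equals $u_{zz}+wu_t\partial^2G$, which increases with $w$. It is uniformly positive definite when $r,t\le t_0$ and $w\ge1$. For a suitable continuous $b\ge1$, it is at least the identity on the whole shell when $w\ge b(t)$.

(iii) For $w\ge1$, the mixed tangential and normal entries of $\mathcal H$ are $O(w)$, and the normal entry is $w^2(\sigma u_t|dr|^2+O(1))$. The constants are locally bounded in $t$. By the Schur complement, there is a continuous $a\ge0$ such that $\mathcal H>0$ in both cases of (ii), provided $\sigma\ge a(t)$.

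Now choose a function $\sigma(t)\ge0$, zero near $0$, and put $w(t)=\exp\int_0^t\sigma$. Let $\sigma$ rise above $a$ on an interval $[0,t_1]$, with $t_1<t_0$ so small that $w\le1+t_0$ there. After $t_1$, keep $\sigma\ge a$ and make it so large that

$$w\ge b\ \text{ on }[t_0,\infty),\qquad \epsilon_1=\int_0^\infty\frac{dt}{w(t)}<\epsilon .$$

Let $\tau:[0,\epsilon_1)\to[0,\infty)$ be the inverse of $t\mapsto\int_0^t1/w$. Then $\tau'=w(\tau)$ and $\tau''=\sigma(\tau)w(\tau)^2$. Also $\tau(r)\ge r$, with equality near $0$. Thus $\Phi$ joins $J$ smoothly and maps $\{G<R_0+\epsilon_1\}$ diffeomorphically onto $R^D$. Strict convexity follows from (i) for $t\le t_1$ and from (iii) for $t\ge t_1$.

**Proof of Theorem 1.3.** Take $e_\alpha=\hat f_\alpha$, the map $J$ of Lemma 3.2, and

$$G(z,\nu)=\sum E_\alpha(z)+L'|\nu|^2 .$$

For large $L'$, the set $W=\{G\le R_0\}$ lies in the interior of the domain of $J$. Its interior contains $S\times\{0\}$. We check the remaining hypothesis of Lemma 3.3 by Gordan's alternative.

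If $\lambda\in\Delta$ and $\lambda\cdot d\hat f=0$ at $(x,y)$, then $y=0$ and $x=x_\lambda$. This point is $J(\iota(x_\lambda),0)$, which lies in $J(\operatorname{int}W)$.

Next consider $\beta G+\sum\lambda_\alpha\hat f_\alpha\circ J$, with nonnegative coefficients that are not all zero. This function is strictly convex on $W$. It has a critical point at $(\iota(x),0)\in\operatorname{int}W$, where $x$ minimizes $\sum(\lambda_\alpha+\beta)f_\alpha$. Hence it has none on $\partial W$. So at each point of $\partial W$ some vector increases $G$ and all $\hat f_\alpha\circ J$.

Lemma 3.3 now gives $\Phi$, with $\Omega=\{G<R_1\}$.

**4. Lagrangians and the central path.** Taking $Z_\alpha=\lambda_\alpha XX^T$ in (C) gives a familiar condition.

**(L)** *For every $\lambda\in\Delta$, each critical point of $\lambda\cdot f$ in $F$ is a nondegenerate local minimum.*

**4.1. Corollary.** *Let $F$ be nonempty, compact and connected. Suppose that $m\le2$, or that $df_0,\dots,df_m$ have rank at least $m-1$ on $F$. Then* (P) *has a Euclidean stabilization if and only if* (L) *holds.*

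**Proof.** It remains to show that (L) implies (C). At $x\in F$, the cone $\Lambda=\{\lambda\ge0:\lambda\cdot df(x)=0\}$ has dimension at most two or is the whole orthant. It is therefore generated by linearly independent vectors $\lambda^i$.

Let $(Z_\alpha)$ be as in (C). For every vector $X$, the tuple $(X^TZ_\alpha X)_\alpha$ lies in $\Lambda$. Its coordinates in the basis $\lambda^i$ are nonnegative quadratic forms $X^TZ^iX$, not all zero. Hence

$$\sum_\alpha\operatorname{tr}(Z_\alpha\partial^2f_\alpha)=\sum_i\operatorname{tr}\big(Z^i\partial^2(\lambda^i\cdot f)\big)>0 .$$

**Remark.** For four functions, scalar multipliers no longer suffice. On $R^2$ take

$$x_1+\tfrac34|x|^2\pm(x_1^2-x_2^2),\qquad -x_1+\tfrac34|x|^2\pm2x_1x_2 .$$

At the origin, $\Lambda$ is generated by the choices of one function from each pair. The corresponding sums have Hessians with eigenvalues $3\pm2\sqrt2>0$. Let $A_1,A_2$ be the matrices of the forms $x_1^2-x_2^2$ and $2x_1x_2$. The multipliers $I\mp A_1$, $I\mp A_2$ give the trace sum $-4$, so (C) fails.

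For $\mu>0$, the barrier function of (P) is

$$\phi(x,\mu)=\frac{f_0(x)}\mu-\sum_{\alpha=1}^m\ln(-f_\alpha(x)).$$

**4.2. Corollary.** *Let* (P) *satisfy the hypotheses and the equivalent conditions of Theorem 1.2, and have a strictly feasible point. Let $\tilde\phi$ be the barrier function of the Euclidean program with data $\tilde f_\alpha=\hat f_\alpha\circ\Phi$. Then $\phi(\cdot,\mu)$ has a unique minimum $x(\mu)$, and the minimum of $\tilde\phi(\cdot,\mu)$ is $\Phi^{-1}(x(\mu),0)$. Moreover, there is $k\ge1$, independent of $\mu$, such that*

$$|\partial^3\tilde\phi(X,X,X)|\le2k\,\big(\partial^2\tilde\phi(X,X)\big)^{3/2}.$$

**Proof.** The barrier of the stabilization at $(x,y)$ is at least $\phi(x,\mu)$, with equality exactly when $y=0$. The function $\tilde\phi$ is strictly convex and coercive on its convex domain. This proves the statements about minima.

Write $\|X\|^2=\partial^2\tilde\phi(X,X)$. Compactness of the feasible region gives constants, independent of $\mu$, with

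$$|\partial^3\tilde f_\alpha(X,X,X)|\le C_1|X|\,\partial^2\tilde f_\alpha(X,X),\qquad |X|\le C_2\|X\|.$$

Also $|d\tilde f_\alpha(X)/\tilde f_\alpha|\le\|X\|$ for $\alpha\ge1$. Differentiating three times gives $|\partial^3\tilde\phi(X,X,X)|\le(C_1C_2+3)\|X\|^3$.

Thus the central path of (P) is that of an ordinary self-concordant program. Started near the center for $\mu_0$, the Euclidean short-step algorithm of [9] gives an $\epsilon$-solution in $O(k\sqrt m\ln(m\mu_0/\epsilon))$ Newton steps. The distinction between the two Riemannian notions of self-concordance [10] does not arise. We do not estimate $k$ or the cost of evaluating $\Phi$, so there is no conflict with the lower bounds for Riemannian barriers in [5].

**Remark.** For polynomials on $R^n$ with rational coefficients, "(C) holds on $F$" is a first order sentence over the reals. By Tarski's theorem [1], it is decidable whether such a program, with $F$ nonempty, compact and connected, has a Euclidean stabilization.

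**5. The cost of removing curvature.** Let $(M,g)$ be a Riemannian manifold and $a\in M$. Choose $\varrho>0$ so small that the balls about $a$ of radius at most $5\varrho$ are strongly convex. We also require that, for $p\in U=B(a,5\varrho)$, the distance $d_p$ is smooth on $U\setminus\{p\}$, with Hessian positive definite on the orthogonal complement of its gradient.

For $p\in B(a,\varrho)$ and $0<\delta<\varrho$, the functions

$$f_p=\sqrt{d_p^2+\delta^2}-3\varrho$$

are then strictly convex on $U$. Any program formed from them has a compact convex feasible region containing $B(a,\varrho)$.

**5.1. Theorem.** *Suppose that the curvature tensor is nonzero at $a$. For every $\kappa\ge1$ there is a strictly convex program on $U$, with five constraints and a compact convex feasible region, which has no Euclidean stabilization with $Q_\alpha\le\kappa Q_\beta$ for all $\alpha,\beta$. In particular, neither $N=0$ nor equal forms are possible.*

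**Proof.** Write $[x,x']$ for the geodesic midpoint. There are $b,c\in B(a,\varrho)$ with

$$[a,[b,c]]\ne[[a,b],[a,c]].\tag{3}$$

Otherwise $x\mapsto[a,x]$ would preserve midpoints, hence parametrized geodesics, hence the connection. Its differential at $a$ is $\frac12I$, so the curvature tensor would satisfy $\frac12R_a=\frac18R_a$.

Form a program from the six functions $f_p$, where $p=a,b,c,[a,b],[a,c],[b,c]$. Suppose that it has a stabilization of the stated kind for a sequence $\delta\to0$. Let $P*P'$ denote the midpoint, in the chart $\Phi$, of $P,P'\in\hat F$. It lies in $\hat F$. Say that a sequence $P=(x,y)$ *tends to* $p$ if $x\to p$ and all $Q_\alpha(y)\to0$.

Let $P$ and $P'$ tend to two of the six points, $p$ and $p'$, and write $P*P'=(x'',y'')$. Convexity gives

$$d(p,x'')+Q_p(y'')\le\tfrac12d(p,p')+o(1),\qquad d(p',x'')+Q_{p'}(y'')\le\tfrac12d(p,p')+o(1).$$

By the triangle inequality, $Q_p(y'')\to0$ and $x''\to[p,p']$. The forms are comparable, so $P*P'$ tends to $[p,p']$.

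Apply this to $A=(a,0)$, $B=(b,0)$ and $C=(c,0)$. The Euclidean identity $A*(B*C)=(A*B)*(A*C)$ then contradicts (3).

**5.2. Theorem.** *Suppose that $M$ is locally symmetric and its curvature tensor is nonzero at $a$. For every $N$ there is a strictly convex program on $U$, with a compact convex feasible region, whose Euclidean stabilizations all have more than $N$ new variables.*

**Proof.** Let $p_1,p_2,\dots$ be dense in $B(a,\varrho)$. For $k\ge2$, form a program from $f_{p_1},\dots,f_{p_k}$ with $\delta=\varrho/k$. Suppose that each of these programs has a Euclidean stabilization, with chart $\Phi_k$ and at most $N$ new variables.

Put $\iota_k(x)=\Phi_k^{-1}(x,0)$. Let $V_k(x)$ be the differential of the $M$-component of $\Phi_k$ at $\iota_k(x)$. For $x,x'\in B(a,\varrho)$ define

$$\eta_k(x,x')=V_k(x)\big(\iota_k(x')-\iota_k(x)\big)\in T_xM .$$

Convexity in the chart gives

$$df_{p_i}(x)\,\eta_k(x,x')\le f_{p_i}(x')-f_{p_i}(x)\le d(x,x')\qquad(i\le k).$$

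Fix $x\ne x'$. The vectors $\operatorname{grad}d_{p_i}(x)$, $p_i\ne x$, are dense in the unit sphere. So $\eta_k(x,x')$ is bounded, and every limit point $\eta$ satisfies $|\eta|\le d(x,x')$. Pass to the limit in the first inequality and then let $p_i\to x'$. This shows that the component of $\eta$ towards $x'$ is at least $d(x,x')$. Hence

$$\eta_k(x,x')\to\exp_x^{-1}x' .$$

As $x$ and $X\in T_xM$ vary, the functions $x'\mapsto g(\eta_k(x,x'),X)$ span a space of dimension at most $n+N+1$. This bound is expressed by the vanishing of determinants of values. It therefore also holds for the limit functions $x'\mapsto g(\exp_x^{-1}x',X)$.

By local symmetry, there are a unit speed geodesic $\gamma$ with $\gamma(0)=a$ and a parallel unit normal field $X$ with $R(X,\dot\gamma)\dot\gamma=-\omega^2X$. Here $\omega\ne0$ is real or purely imaginary. By the Jacobi equation, the derivative of $x'\mapsto g(\exp_{\gamma(s)}^{-1}x',X(s))$ at $\gamma(t)$, in the direction $X(t)$, is

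$$\frac{\omega(t-s)}{\sinh\omega(t-s)} .$$

For small $s$, these functions of $t$ would thus span a finite-dimensional space. But their meromorphic continuations have disjoint nonempty sets of poles for distinct small $s$, so they are linearly independent. This contradiction proves the theorem.
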